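\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Solvability of Regular Polynomial Vector Optimization Problems
via the Intermediate Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the solvability theorems of Liu, Hu and Fang for a
regular polynomial vector optimization problem on a closed set, including both
of their Frank--Wolfe type theorems. One application of the intermediate value
theorem shows that strong regularity is a sign condition: the leading terms of
the objectives are either all negative in some asymptotic direction, or all
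positive in every asymptotic direction. This replaces the existence argument on
the asymptotic cone used in the original proof, together with its supporting
propositions. As a by-product, their stability theorem holds without convexity
of the constraint set.
\end{abstract}

\section{Introduction}

For $a,b\in\R^s$, write $a\le b$ if $a_i\le b_i$ for all $i$, and $a<b$ if
$a_i<b_i$ for all $i$. Let $K\subseteq\R^n$ be any nonempty closed set, and let
$f=(f_1,\dots,f_s)$, where $f_i$ is a real polynomial on $\R^n$ of degree
$d_i\ge1$. This paper concerns the problem
\[
\mathrm{PVOP}(K,f):\qquad \operatorname*{Min}_{x\in K} f(x).
\]

A point $x^*\in K$ is \emph{Pareto efficient} if no $x\in K$ satisfies
$f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is \emph{weakly Pareto efficient} if
no $x\in K$ satisfies $f(x)<f(x^*)$. These points form the sets $SOL^s(K,f)$
and $SOL^w(K,f)$, respectively. For a scalar objective, both equal the set of
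minimizers, written $SOL(K,f)$.

Hieu \cite{H} called a scalar problem regular when the leading term of the
objective has a bounded set of minimizers on the asymptotic cone of $K$. He
showed that a regular problem which is bounded from below has a nonempty
compact solution set. Liu, Hu and Fang \cite{LHF} introduced weak and strong
regularity for vector problems. Their main result has two parts: existence of
Pareto efficient points in the weak case
\cite[Theorem 5.1, Corollary 5.1]{LHF}, and existence together with compactness
of $SOL^w(K,f)$ in the strong case \cite[Theorem 5.5, Corollary 5.3]{LHF}. The
hardest step is to pass from a hypothesis on the vector problem to positivity
of each leading term separately \cite[Theorem 3.1(i)]{LHF}. They do this by
solving an auxiliary problem on the asymptotic cone: they bound a sublevel set
by a limiting argument, minimize a weighted sum over it, and invoke a
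scalarization lemma. The later work of Liu \cite[Theorem 5]{L} quotes this step
from \cite{LHF}. Nghi, Kien and Tuyen \cite[Theorem 3.1]{NKT} obtain existence
and compactness for lower semicontinuous objectives, but they assume positivity
at infinity of each objective from the start.

We obtain that step by deforming the largest of the suitably rescaled leading
terms into the smallest, and following the minimum over the unit sphere. The
argument uses no sequences, no sublevel sets and no existence theorem for
efficient points. It also starts directly from the definition of strong
regularity, so the preparatory Propositions 3.1--3.5 of \cite{LHF} are not
needed. No result of \cite{LHF} is used below.

Several ingredients are borrowed. Lemma \ref{lem} is the usual normalization
argument of asymptotic analysis \cite{AT,H,LHF}. Convex combinations of a
maximum and a minimum are known from Hurwicz's decision criterion \cite{Hu},
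and sums of exponentials are a known scalarization \cite{AP}. The case $s=1$ of
Theorem \ref{sign} is essentially \cite[Remark 2.1]{H}. Our contribution is the
deformation argument for general $s$, which we have not seen elsewhere.

Section 2 contains the definitions and the only lemma. Section 3 characterizes
strong regularity, and Section 4 proves the solvability theorems. Section 5
gives an application to stability, and Section 6 concludes.

\section{Preliminaries}

The \emph{asymptotic cone} $K_\infty$ consists of all limits of sequences
$x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. It is a closed cone containing
$0$ (see \cite[Section 2.1]{AT}). Hence
\[
S=\{v\in K_\infty:\|v\|=1\}
\]
is compact, and possibly empty. Let $f_{i,j}$ be the homogeneous part of $f_i$
of degree $j$. The \emph{leading term} of $f_i$ is $f_i^\infty=f_{i,d_i}$, and
$f^\infty=(f_1^\infty,\dots,f_s^\infty)$. Note that $f^\infty(0)=0$.

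\begin{definition}[\cite{LHF}]
\emph{Weak regularity} of $\mathrm{PVOP}(K,f)$ means that
$SOL^s(K_\infty,f^\infty)$ is bounded. \emph{Strong regularity} means that
$SOL^w(K_\infty,f^\infty)$ is bounded. The empty set counts as bounded.
\end{definition}

\begin{lemma}\label{lem}
\leavevmode
\begin{itemize}
\item[(i)] For each $v\in K_\infty$ there is a sequence $x_k\in K$ such that
$f_i(x_k)\to-\infty$ for every $i$ with $f_i^\infty(v)<0$.
\item[(ii)] For each unbounded set $A\subseteq K$ there is $v\in S$ such that
$f_i^\infty(v)\le0$ for every $i$ with $\sup_A f_i<+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
If $t_k\to+\infty$ and $x_k/t_k\to v$, then
\begin{equation}\label{limit}
\frac{f_i(x_k)}{t_k^{d_i}}
=\sum_{j=0}^{d_i}t_k^{\,j-d_i}f_{i,j}(x_k/t_k)\longrightarrow f_i^\infty(v).
\end{equation}
For (i), take $x_k$ and $t_k$ from the definition of $K_\infty$. For (ii), take
$x_k\in A$ with $t_k=\|x_k\|\to+\infty$, and pass to a subsequence along which
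$x_k/t_k$ converges.
\end{proof}

\section{Strong Regularity of $\mathrm{PVOP}(K,f)$}

The next theorem is the key step.

\begin{theorem}\label{sign}
If $\mathrm{PVOP}(K,f)$ is strongly regular, then one of the following holds:
\begin{itemize}
\item[\rm(N)] $f^\infty(v)<0$ for some $v\in S$;
\item[\rm(P)] $f^\infty(v)>0$ for every $v\in S$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that both fail. In particular $S\neq\emptyset$. For $t\in[0,1]$, put
\[
q_i=\operatorname{sgn}(f_i^\infty)\,|f_i^\infty|^{1/d_i},\qquad
h_t=(1-t)\max_i q_i+t\min_i q_i,\qquad
\mu(t)=\min_{v\in S}h_t(v).
\]
Each $h_t$ is continuous and satisfies $h_t(rx)=rh_t(x)$ for $r\ge0$. Since
$q_i$ is a strictly increasing function of $f_i^\infty$,
\begin{equation}\label{mono}
f^\infty(x)<f^\infty(y)\quad\Longrightarrow\quad h_t(x)<h_t(y).
\end{equation}

As (N) fails, $\mu(0)\ge0$. As (P) fails, $\mu(1)\le0$. The function $\mu$ is
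Lipschitz, with constant $\max_S(h_0-h_1)$, so $\mu(t)=0$ for some $t$. By
homogeneity, this $h_t$ is nonnegative on $K_\infty$ and vanishes on a ray of
$K_\infty$. By \eqref{mono}, the whole ray lies in $SOL^w(K_\infty,f^\infty)$,
contrary to strong regularity.
\end{proof}

\begin{remark}\label{converse}
The converse is immediate. Under (N), every component of $f^\infty(rv)$ tends
to $-\infty$ as $r\to+\infty$, so $SOL^w(K_\infty,f^\infty)=\emptyset$. Under
(P), $f^\infty(0)<f^\infty(x)$ for all $x\in K_\infty\setminus\{0\}$, so
$SOL^w(K_\infty,f^\infty)=\{0\}$. Moreover, (P) says exactly that
$SOL(K_\infty,f_i^\infty)=\{0\}$ for every $i$. Thus we recover
\cite[Theorem 3.1(i)]{LHF}.
\end{remark}

An example shows the purpose of the roots.

\begin{example}
Let $K=[0,+\infty)$ and $f(x)=(x^3,-x^2)$, so that $K_\infty=K$, $S=\{1\}$ and
$f^\infty=f$. Both (N) and (P) fail. On $K$ we have $h_t(x)=(1-2t)x$, and
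$t=1/2$ shows that the whole half-line is weakly efficient. Without the roots,
$t=1/2$ would give $(x^3-x^2)/2$, which vanishes on $S$ but is negative on
$(0,1)$.
\end{example}

\section{Existence Results under Regularity}

\subsection{The case of weak regularity}

Cases (a) and (b) below are \cite[Theorem 5.1]{LHF}. Case (c) is the first
Frank--Wolfe type theorem \cite[Corollary 5.1]{LHF}.

\begin{theorem}\label{weak}
The set $SOL^s(K,f)$ is nonempty in each of the following cases:
\begin{itemize}
\item[(a)] $SOL^s(K_\infty,f^\infty)=\{0\}$;
\item[(b)] $SOL(K_\infty,f_j^\infty)=\{0\}$ for some $j$;
\item[(c)] $\mathrm{PVOP}(K,f)$ is weakly regular and every $f_i$ is bounded
from below on $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Phi=e^{f_1}+\dots+e^{f_s}$. A minimizer of $\Phi$ on $K$ is Pareto
efficient, because $\Phi$ is strictly increasing in each $f_i$. Fix $y\in K$.
By the Weierstrass theorem, it is enough to show that the closed set
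$A=\{x\in K:\Phi(x)\le\Phi(y)\}$ is bounded.

On $A$ we have $f_i\le\log\Phi(y)$ for all $i$. If $A$ were unbounded, Lemma
\ref{lem}(ii) would give $v\in S$ with $f^\infty(v)\le0=f^\infty(0)$. In cases
(a) and (b), $v$ is then at least as good as the solution $0$, so it is a
second solution. In case (c), Lemma \ref{lem}(i) gives $f^\infty\ge0$ on
$K_\infty$. Then $f^\infty$ vanishes on the ray through $v$, and this ray lies
in $SOL^s(K_\infty,f^\infty)$. Each case contradicts its hypothesis.
\end{proof}

\subsection{The case of strong regularity}

Part (i) below contains \cite[Theorem 5.5]{LHF} and the second Frank--Wolfe
type theorem \cite[Corollary 5.3]{LHF}, in which all the $f_i$ are assumed
bounded from below. Part (ii) is \cite[Theorems 5.3 and 5.4]{LHF}.

\begin{theorem}\label{strong}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $SOL^w(K_\infty,f^\infty)=\{0\}$, or that
$\mathrm{PVOP}(K,f)$ is strongly regular and some $f_i$ is bounded from below
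on $K$. Then $SOL^s(K,f)\ne\emptyset$ and $SOL^w(K,f)$ is compact.
\item[(ii)] Suppose that $SOL^w(K_\infty,f^\infty)$ is empty, or just that it
does not contain $0$. Then $SOL^w(K,f)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Under either hypothesis the problem is strongly regular. Alternative (N)
would give $0\notin SOL^w(K_\infty,f^\infty)$ and, by Lemma \ref{lem}(i), would
make every $f_i$ unbounded from below on $K$. So Theorem \ref{sign} gives (P),
and Theorem \ref{weak}(b) gives $SOL^s(K,f)\ne\emptyset$. By definition,
\[
SOL^w(K,f)=\bigcap_{y\in K}\ \bigcup_{i=1}^s\ \{x\in K:f_i(x)\le f_i(y)\}.
\]
Each set in braces is closed, and is bounded by (P) and Lemma \ref{lem}(ii).
Hence $SOL^w(K,f)$ is compact.

(ii) Some $v\in K_\infty$ has $f^\infty(v)<0$. By Lemma \ref{lem}(i), all the
$f_i$ tend to $-\infty$ along one sequence in $K$, so no point of $K$ is weakly
efficient.
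\end{proof}

\begin{remark}
The other results of \cite[Section 5]{LHF} follow at once. Corollary 5.2 there
assumes (P), so it follows from Remark \ref{converse} and Theorem
\ref{strong}(i). Theorems 5.2 and 5.6 there follow by applying Theorems
\ref{weak} and \ref{strong} to $f+g$, since $(f+g)^\infty=f^\infty$ when
$\deg g_i<d_i$ for all $i$.
\end{remark}

\section{Stability without Convexity}

The proof of the main result is complete, and we add one application. Let
$\mathbf P_{\mathbf d}$ be the space of vector polynomials $g$ with
$\deg g_i\le d_i$, with the Euclidean norm on coefficients. The last assertion
below is proved in \cite[Theorem 6.2]{LHF} for convex $K$. Theorem \ref{sign}
lets us drop convexity and argue as \cite[Theorem 4.1]{NKT} does for linear
perturbations.

\begin{theorem}
Let $\mathrm{PVOP}(K,f)$ be strongly regular. Then whichever of {\rm(N)} and
{\rm(P)} holds for $f$ also holds for all $g\in\mathbf P_{\mathbf d}$ near $f$.
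The map $g\mapsto SOL^w(K,g)$ is locally bounded and upper semicontinuous
at $f$.
\end{theorem}

\begin{proof}
For $g$ near $f$ we have $\deg g_i=d_i$, and $g^\infty\to f^\infty$ uniformly
on the compact set $S$ as $g\to f$. This proves the first assertion. Under (N),
Theorem \ref{strong}(ii) then gives $SOL^w(K,g)=\emptyset$ for $g$ near $f$,
and we are done.

Assume (P). Let $g^k\to f$ and $x_k\in SOL^w(K,g^k)$. It suffices to show that
every such sequence $(x_k)$ is bounded and has all its cluster points in
$SOL^w(K,f)$. Fix $y\in K$. If $(x_k)$ were unbounded, then along a subsequence
we would have $t_k=\|x_k\|\to+\infty$, $x_k/t_k\to v\in S$, and
$g_i^k(x_k)\le g_i^k(y)$ for one fixed $i$. Since the coefficients converge,
the expansion in \eqref{limit} gives $g_i^k(x_k)/t_k^{d_i}\to f_i^\infty(v)$.
So $f_i^\infty(v)\le0$, contrary to (P). Finally, let $\bar x\in K$ be a
cluster point. If $f(z)<f(\bar x)$ for some $z\in K$, then $g^k(z)<g^k(x_k)$
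for some $k$, which is impossible.
\end{proof}

\section{Conclusion}

The solvability theorems of \cite{LHF} follow from the limit \eqref{limit}, the
Weierstrass theorem and the intermediate value theorem. In the weak case the
proof keeps the classical compactness scheme, and the saving is modest: a
single function on $K$ replaces the constrained scalarization lemma. The main
saving is in the strong case. There Theorem \ref{sign} replaces both the
structural study of the asymptotic solution set and the auxiliary existence
proof on $K_\infty$.

\end{document}
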